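\documentclass{elsart}

\usepackage{enumerate,amsmath,amssymb}

\newcommand{\W}{\textsc{W}}
\newcommand{\FPT}{\textsc{FPT}}
\newcommand{\Lang}{\textsc{W-PCon-3CNF}^{+}}
\newcommand{\Clique}{\mathrm{Clique}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{observation}{Observation}

\begin{document}

\begin{frontmatter}

\title{Parameterized Multilinear Proofs and the Clique Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Nullstellensatz refutations whose coefficients are multilinear polynomials written as unrestricted arithmetic circuits. We apply them to a co-$\W[1]$-complete language: weighted contradictions in $3$-CNF with at most $k\log n$ longer clauses added. Over every field, this system is fpt-bounded if and only if the clique polynomial has fpt-size circuits, which is the algebraic form of $\FPT=\W[1]$. It follows from the proof that, unless such circuits exist, the classical version of the system is not polynomially bounded on CNFs and does not even simulate Resolution.
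\end{abstract}

\end{frontmatter}

\section{Introduction}

Dantchev, Martin and Szeider \cite{DMS} proposed to support the conjectures of parameterized complexity by showing that particular proof systems are not \emph{fpt-bounded}. Their program concerns $\W[2]$ and the classes above it, as does its continuation in \cite{BGLR}. Martin \cite{Martin} brought it down to $\W[1]$ by considering \emph{weighted parameterized contradictions}, the pairs $(\F,k)$ in which the $3$-CNF $\F$ has no satisfying assignment of weight exactly $k$. Later work at this level has centred on clique formulae, for regular Resolution in \cite{ABRLNR} and for general Resolution in \cite{Atserias}.

Such lower bounds are offered as evidence that $\FPT\neq\W[1]$, but their formal connection with that conjecture is loose. A lower bound for one system is not known to imply it. A lower bound for all systems implies $\textsc{NP}\neq\textsc{coNP}$, which is not known to follow from it. In this note we ask for a concrete system whose failure to be fpt-bounded is \emph{equivalent} to a separation of the intended kind.

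The Ideal Proof System (IPS) is a natural place to look. Grochow and Pitassi \cite{GP} showed that a superpolynomial IPS lower bound for CNFs implies $\textsc{VP}\neq\textsc{VNP}$. The difficulty is to go back from circuit lower bounds to proof lower bounds. The functional method of \cite{FSTW,GHT} does this for fragments of IPS, but its hard instances are variants of subset sum rather than CNFs, and \cite{HLT24} gives a barrier to using it on Boolean instances in strong systems. The conditional lower bound of \cite{AGHT} also concerns subset sum. Santhanam and Tzameret \cite{ST} derive from $\textsc{VP}\neq\textsc{VNP}$ that certain CNFs have no short IPS refutations, but these CNFs are not known to be unsatisfiable. Hakoniemi, Limaye and Tzameret \cite{HLT26} obtain hard CNFs unconditionally when the coefficients are read-once oblivious branching programs.

We obtain an equivalence for \emph{multilinear IPS}, by which we mean the fragment that is linear in the clauses and has multilinear coefficients. The circuits that compute these coefficients are unrestricted. We use Martin's language with up to $k\log n$ clauses of arbitrary width allowed, and this language is still co-$\W[1]$-complete. Theorem~\ref{thm:main} says that, over every field, multilinear IPS is fpt-bounded on it if and only if the clique polynomial has fpt-size circuits. That polynomial is complete for the algebraic analogue $\textsc{VW}[1]$ of $\W[1]$ \cite{BE}. In characteristic zero the equivalence holds whether the weight condition is given for free or has to be paid for as an axiom.

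Thus proof lower bounds for this system follow from assumptions about deterministic computation. Over a finite field it is enough that $\FPT\neq\W[1]$ holds non-uniformly. There is also a classical consequence. If multilinear IPS is polynomially bounded on CNFs, or merely simulates Resolution, then the clique polynomial has fpt-size circuits and the $r\times r$ permanent has circuits of size $2^{O(r^{2/3}\log r)}$.

The hard formulae say that a conjunction of disequalities is both true and false. A disequality matrix has full rank, yet its non-zero entries are covered by logarithmically many rectangles. The small cover keeps the formula short. The full rank lets us turn the disequalities into equalities by a linear substitution, once their conjunction has been read off from a refutation. The gap between rank and covering was exploited by Razborov \cite{Razborov}, and reading off the conjunction is a simple form of algebraic interpolation \cite{PS}. Set-multilinear projections of IPS refutations were used in \cite{GHT}. A function with a short DNF and a short CNF has a decision tree of quasi-polynomial size \cite{EH}, so one cannot expect this route to reach $\textsc{VP}\neq\textsc{VNP}$. It does reach the gap between $f(k)n^{O(1)}$ and $n^{f(k)}$, and this is why the parameterized setting gives an exact answer.

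Our argument needs both multilinearity and the long clauses. For pure $3$-CNF we prove only that fpt-size circuits for the clique polynomial give fpt-boundedness.

Section~\ref{sec:2} defines the system. We pass from refutations to circuits in Section~\ref{sec:3.1} and from circuits to refutations in Section~\ref{sec:3.2}. Section~\ref{sec:3.3} treats the weight condition as an axiom.

\section{Preliminaries}
\label{sec:2}

For the classes $\FPT$ and $\W[1]$ see \cite{FlumGrohe}. We write $[n]:=\{1,\ldots,n\}$, and $\log$ is to base $2$. A CNF $\F$ is a set of non-tautological clauses in variables $x_1,\ldots,x_n$, and its length $|\F|$ is at least $n$. The \emph{weight} of an assignment is the number of variables that it makes true. For $k\geq 1$, the pair $(\F,k)$ is a \emph{weighted parameterized contradiction} if no assignment of weight $k$ satisfies $\F$.

A clause is \emph{short} if it has at most three literals, and \emph{long} otherwise. The language $\Lang$ consists of the weighted parameterized contradictions $(\F,k)$ with at most $k\log n$ long clauses. On $3$-CNFs it agrees with the co-$\W[1]$-complete language \textsc{W-PCon-3CNF} of \cite{Martin}, and Lemma~\ref{lem:sol} will place it in co-$\W[1]$. So it is co-$\W[1]$-complete too. A refutation system is \emph{fpt-bounded} on a set of pairs if each $(\F,k)$ in the set has a refutation of size at most $f(k)|\F|^c$, for some computable $f$ and constant $c$.

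Fix a field. An \emph{arithmetic circuit} has variables and field elements as inputs, and sum and product gates of fan-in two. Its size is its number of nodes. The \emph{clique polynomial} is
\[
\Clique_{N,\kappa}:=\sum_{S\subseteq[N],\ |S|=\kappa}\ \ \prod_{v\in S}z_v\prod_{v,v'\in S,\ v<v'}z_{v,v'}.
\]
It has \emph{fpt-size circuits} if it has circuits of size at most $g(\kappa)N^c$, for some computable $g$ and constant $c$.

For a clause $C$ let $\overline{C}:=\prod_{x\in C}(1-x)\prod_{\neg x\in C}x$. At a Boolean point this is $1$ if $C$ is false and $0$ otherwise. A refutation of $(\F,k)$ in \emph{$\W[1]$-parameterized multilinear IPS} consists of circuits for multilinear polynomials $q_C$ ($C\in\F$) such that
\begin{equation}
\sum_{C\in\F}q_C\,\overline{C}=1
\label{equ:ref}
\end{equation}
at every Boolean point of weight $k$. Its size is the total size of the circuits. Only their outputs need be multilinear.

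\emph{Classical multilinear IPS} refutes an unsatisfiable $\F$ in the same way, with (\ref{equ:ref}) required at all Boolean points. To \emph{trim} $q_C$ is to substitute in it the partial assignment that falsifies $C$. This makes $q_C\overline{C}$ multilinear without changing its Boolean values. After trimming, a classical refutation therefore satisfies (\ref{equ:ref}) as an identity of polynomials. It is an IPS refutation that is linear in the axioms, or \emph{Hilbert-like} in the terms of \cite{GP}.

Suppose that the variables are partitioned into $k$ \emph{blocks}. A \emph{tuple} $\tau$ is a choice of one variable from each block. We identify $\tau$ with the assignment that makes just these variables true, and we write $m_\tau$ for their product. For a polynomial $q$ put
\[
q^{\natural}:=\sum_{\tau}q(\tau)\,m_\tau .
\]
Our lower bound depends on multilinearity through the next lemma, which uses the standard computation of set-multilinear parts \cite{NW}.

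\begin{lem}
\label{lem:normal}
If $q$ is multilinear and has a circuit of size $s$, then $q^\natural$ has a circuit of size $O(3^k(s+n))$.
\end{lem}
\begin{pf}
For $A\subseteq[k]$, let $p_A$ be the part of a polynomial $p$ that has degree $1$ in each block of $A$ and degree $0$ in the other blocks. Then
\[
(p+p')_A=p_A+p'_A,\qquad (pp')_A=\sum_{A'\subseteq A}p_{A'}\,p'_{A\setminus A'}.
\]
So all these parts can be computed, gate by gate, at a cost of $O(3^k)$ for each gate.

Let $\sigma_i$ be the sum of the variables in block $i$, and take $p:=q\prod_i(1+\sigma_i)$. The coefficient of $m_\tau$ in $p$ is the sum of the coefficients in $q$ of the divisors of $m_\tau$. As $q$ is multilinear, this sum is $q(\tau)$. Hence $q^\natural=p_{[k]}$.
\end{pf}

As with IPS itself, refutations are checked by identity testing. Over a fixed finite field this can be done in randomised time $2^{O(k)}$ times a polynomial, as follows. First test the identities $q_C=x\,q_C|_{x=1}+(1-x)\,q_C|_{x=0}$ for each variable $x$, which express multilinearity. Then trim, and let $p$ be the left side of (\ref{equ:ref}) minus $1$. Partition the variables into $k$ blocks at random, as in colour-coding \cite{AYZ}, and test whether $p^\natural=0$. This always holds for a correct refutation. For an incorrect one it fails with probability at least $k!/k^k$, so $2^{O(k)}$ repetitions suffice.

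\subsection{Known Results}

The following two theorems give the context of our result. Its proof uses neither.

\begin{thm}[Grochow and Pitassi \cite{GP}]
If some family of unsatisfiable CNFs has no polynomial-size IPS refutations, then $\textsc{VP}\neq\textsc{VNP}$.
\end{thm}

\begin{thm}[Bl\"aser and Engels \cite{BE}]
The clique polynomial is complete for the class $\textsc{VW}[1]$ under fpt-$c$-reductions.
\end{thm}

\noindent The strength of multilinear IPS is illustrated by a familiar fact about branching programs.

\begin{observation}
A regular Resolution refutation of size $s$ gives a classical multilinear IPS refutation of size $O(s^2+|\F|)$.
\end{observation}

\noindent Indeed, the refutation is a read-once branching program that leads each assignment to a clause that it falsifies. Label the edges with $x$ or $1-x$ according to the answers. Take $q_C$ to be the sum, over the paths that end at $C$, of the products of their labels.

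\section{Properties of $\W[1]$-parameterized multilinear IPS}
\label{sec:3}

\begin{thm}
\label{thm:main}
Over any field, the following are equivalent.
\begin{enumerate}[(a)]
\item $\W[1]$-parameterized multilinear IPS is fpt-bounded on $\Lang$.
\item It is fpt-bounded on those $(\F,k)\in\Lang$ in which $\F$ is unsatisfiable.
\item The clique polynomial has fpt-size circuits.
\end{enumerate}
\end{thm}

\noindent Clearly (a) implies (b), and the next two subsections complete the cycle. Condition (b) may be compared with the fact that unsatisfiable $3$-CNFs are always easy in the $\W[1]$-parameterized setting \cite{Martin}. With $k\log n$ long clauses, the unsatisfiable formulae already decide whether the whole language is easy.

\subsection{Lower bounds}
\label{sec:3.1}

Let $\Gamma=(U,E)$ be a hypergraph with at least one edge and no empty edge. Put $L:=\sum_{e\in E}|e|$ and $k_0:=|U|+|E|$. For $N\geq 1$, define
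\[
\Hom_{\Gamma,N}:=\sum_{a\in[N]^U}\ \prod_{e\in E}Y_{e,\,a|_e},
\]
a polynomial in variables $Y_{e,c}$ ($e\in E$, $c\in[N]^e$). We construct a contradiction from any refutation of which $\Hom_{\Gamma,N}$ can be computed.

There are $k_0$ blocks of propositional variables, and $n$ denotes the total number of variables. The block of $u\in U$ consists of the $x_{u,a}$ with $a\in[N]$. The block of $e\in E$ consists of the $y_{e,b}$ with $b\in\{0,\ldots,N\}^e$. A tuple thus chooses a value $a_u$ for each vertex and a vector $b_e$ for each edge. Call it \emph{discordant} if
\[
b_e(u)\neq a_u\qquad\mbox{whenever } u\in e\in E.
\]
A \emph{box} is a set $B$ of variables, and a tuple \emph{lies in} $B$ if all its variables belong to $B$. A \emph{cover} is a set $\B$ of boxes such that the tuples lying in at least one of them are exactly the discordant tuples. Given a cover, the CNF $\Xi_{\Gamma,N,\B}$ has the following clauses.
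\begin{enumerate}[(i)]
\item For each block, the disjunction of its variables, and $\neg v\vee\neg v'$ for each two distinct variables $v,v'$ in it.
\item $\neg x_{u,a}\vee\neg y_{e,b}$, whenever $u\in e$ and $b(u)=a$.
\item For each $B\in\B$, the disjunction $D_B$ of all the variables outside $B$.
\end{enumerate}
An assignment that satisfies (i) is a tuple. If it also satisfies (ii) then it is discordant, so it lies in some $B\in\B$ and falsifies $D_B$. Hence $\Xi_{\Gamma,N,\B}$ is unsatisfiable.

\begin{lem}
\label{lem:extract}
If $(\Xi_{\Gamma,N,\B},k_0)$ has a refutation of size $s$ in $\W[1]$-parameterized multilinear IPS, then $\Hom_{\Gamma,N}$ has a circuit of size $O(3^{k_0}(s+n|\B|)+n^2)$.
\end{lem}
\begin{pf}
Write $q_B$ for the coefficient of $D_B$. A discordant tuple $\tau$ has weight $k_0$, and the clauses that it falsifies are exactly the $D_B$ such that $\tau$ lies in $B$. Any other tuple lies in no member of $\B$. By (\ref{equ:ref}), therefore,
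\begin{equation}
\sum_{B\in\B:\ \tau\text{ lies in }B}q_B(\tau)=
\begin{cases}
1&\text{if $\tau$ is discordant,}\\
0&\text{otherwise.}
\end{cases}
\label{equ:split}
\end{equation}
For each $B$, set the variables outside $B$ to zero in $q_B^\natural$. This keeps precisely the monomials $m_\tau$ with $\tau$ in $B$. Let $P$ be the sum of the resulting polynomials. By Lemma~\ref{lem:normal} it has a circuit of size $O(3^{k_0}(s+n|\B|))$, and by (\ref{equ:split}),
\[
P=\sum_{\tau\text{ discordant}}m_\tau
=\sum_{a\in[N]^U}\ \prod_{u\in U}x_{u,a_u}\prod_{e\in E}\Big(\sum_{b:\ b(u)\neq a_u\text{ for all }u\in e}y_{e,b}\Big).
\]

We now turn the disequalities into equalities. For $\beta\in\{0,\ldots,N\}$ and $\gamma\in[N]$, let $\rho(\beta,\gamma)$ be $1$ if $\beta=0$, be $-1$ if $\beta=\gamma$, and be $0$ otherwise. For $\alpha,\gamma\in[N]$ we have, over any field,
\begin{equation}
\sum_{\beta\neq\alpha}\rho(\beta,\gamma)=
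\begin{cases}
1&\text{if $\gamma=\alpha$,}\\
0&\text{otherwise.}
\end{cases}
\label{equ:invert}
\end{equation}
Substitute in $P$
\[
x_{u,a}:=1,\qquad y_{e,b}:=\sum_{c\in[N]^e}Y_{e,c}\prod_{u\in e}\rho(b(u),c(u)).
\]
This takes $O(n^2)$ gates. In the bracketed sum for $e$, the coefficient of $Y_{e,c}$ becomes $\prod_{u\in e}\sum_{\beta\neq a_u}\rho(\beta,c(u))$. By (\ref{equ:invert}) the bracket is then $Y_{e,\,a|_e}$, and so $P$ becomes $\Hom_{\Gamma,N}$.
\end{pf}

The lemma holds for every cover. We first choose one that gives few long clauses.

\begin{lem}
\label{lem:cover}
Let $K:=|U|+L$. There is a cover with at most $2^KK\ln(N+1)+1$ boxes.
\end{lem}
\begin{pf}
Choose independent, uniformly random sets $T_u\subseteq\{0,\ldots,N\}$ for $u\in U$. Let $B$ contain the $x_{u,a}$ with $a\in T_u$, and the $y_{e,b}$ with $b(u)\notin T_u$ for all $u\in e$. Every tuple in $B$ is discordant. Conversely, a given discordant tuple lies in $B$ when at most $K$ consistent conditions of the form $a\in T_u$ or $a\notin T_u$ hold. This has probability at least $2^{-K}$.

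There are at most $(N+1)^K$ tuples. Take $M:=\lfloor 2^KK\ln(N+1)\rfloor+1$ independent boxes. They miss some discordant tuple with probability at most $(N+1)^K\exp(-M2^{-K})<1$.
\end{pf}

\begin{lem}
\label{lem:bc}
In Theorem~\ref{thm:main}, (b) implies (c).
\end{lem}
\begin{pf}
Let $\Gamma_\kappa$ have vertex set $[\kappa]$, and all subsets of size one or two as edges. Substitute $Y_{\{i\},v}:=z_v$. For $i<j$, substitute $Y_{\{i,j\},(v,v')}:=z_{v,v'}$ if $v<v'$, and $0$ otherwise. This turns $\Hom_{\Gamma_\kappa,N}$ into $\Clique_{N,\kappa}$.

Take $\B$ from Lemma~\ref{lem:cover}, and let $k:=k_0+2^KK+1$. This is a computable function of $\kappa$ alone. The formula $\Xi_{\Gamma_\kappa,N,\B}$ has at most $k_0+|\B|$ long clauses, which is at most $k\log n$ because $n\geq N+1\geq 2$. Form $\F$ by adding $k-k_0$ new variables, each as a positive unit clause. Then $\F$ is unsatisfiable and $(\F,k)\in\Lang$. Moreover $|\F|\leq f_1(\kappa)N^4$ for a computable $f_1$.

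By (b), $(\F,k)$ has a refutation of size at most $f(k)|\F|^c$. Setting the new variables to $1$ in it gives a refutation of $(\Xi_{\Gamma_\kappa,N,\B},k_0)$. Lemma~\ref{lem:extract} now gives circuits of size $g(\kappa)N^{O(1)}$ for $\Hom_{\Gamma_\kappa,N}$, and hence for $\Clique_{N,\kappa}$, with $g$ computable.
\end{pf}

\begin{cor}
Suppose that the problem of deciding whether an $N$-vertex graph has a $\kappa$-clique has no Boolean circuits of size $g(\kappa)N^{O(1)}$ with $g$ computable. Then, over every finite field, $\W[1]$-parameterized multilinear IPS is not fpt-bounded on $\Lang$.
\end{cor}
\begin{pf}
Otherwise the clique polynomial has fpt-size circuits over that field. Set the $z_{v,v'}$ to the entries of the adjacency matrix of a graph. The remaining polynomial has degree at most $\kappa$, and it is non-zero exactly when the graph has a $\kappa$-clique. In that case it vanishes with probability less than $1/2$ at a random point over an extension field with more than $2\kappa$ elements. Since there are fewer than $2^{N^2}$ graphs, some list of $N^2$ points serves for all of them. Evaluating the circuit at these points gives the excluded Boolean circuits.
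\end{pf}

A second cover is larger, but it is explicit and it makes the formula easy for Resolution. Write the numbers $0,\ldots,N$ in binary with $\lambda:=\lceil\log(N+1)\rceil$ bits.

\begin{lem}
\label{lem:bits}
There is an explicit cover $\B$ with at most $(2\lambda)^L$ boxes for which $\Xi_{\Gamma,N,\B}$ has a Resolution refutation with $O((2\lambda)^Ln^3)$ clauses.
\end{lem}
\begin{pf}
List the pairs with $u\in e\in E$ as $(u_1,e_1),\ldots,(u_L,e_L)$. Let $w$ be a word of length at most $L$ over the alphabet $[\lambda]\times\{0,1\}$. Obtain $B_w$ from the set of all variables by making the following deletions for each letter $w_i=(\ell,\beta)$. Delete the $x_{u_i,a}$ in which bit $\ell$ of $a$ differs from $\beta$, and the $y_{e_i,b}$ in which bit $\ell$ of $b(u_i)$ equals $\beta$. Two numbers differ exactly when they differ in some bit, so the $B_w$ with $|w|=L$ form a cover.

We derive $D_{B_w}$ by downward induction on $|w|$. For the empty word this is the empty clause. Let $|w|=i-1$, and take variables $x=x_{u_i,a}$ and $y=y_{e_i,b}$ in $B_w$. We first derive
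\begin{equation}
D_{B_w}\vee\neg x\vee\neg y.
\label{equ:step}
\end{equation}
If $b(u_i)=a$, this is a weakening of a clause in (ii). Otherwise $x,y\in B_{w'}$ for some extension $w'$ of $w$ by one letter. Each literal of $D_{B_{w'}}$ that is missing from $D_{B_w}$ is a variable, other than $x$ and $y$, in the block of $x$ or of $y$. Resolving these literals away with the binary clauses of (i), and weakening if necessary, gives (\ref{equ:step}).

Resolving the clauses (\ref{equ:step}) with the disjunction of the block of $e_i$ gives $D_{B_w}\vee\neg x$ for each such $x$. Resolving these with the disjunction of the block of $u_i$ gives $D_{B_w}$. Each word costs $O(n^3)$ steps, and there are at most $(2\lambda)^L$ words of length less than $L$.
\end{pf}

\begin{thm}
\label{thm:classical}
Over any field, suppose that classical multilinear IPS refutes every unsatisfiable CNF $\F$ in size polynomial in $|\F|$ and the size of a shortest Resolution refutation of $\F$. (This holds in particular if it is polynomially bounded.) Then the clique polynomial has fpt-size circuits, and the $r\times r$ permanent has circuits of size $2^{O(r^{2/3}\log r)}$.
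\end{thm}
\begin{pf}
A classical refutation is also a parameterized one. So by Lemmas~\ref{lem:bits} and~\ref{lem:extract}, every $\Hom_{\Gamma,N}$ has a circuit of size
\begin{equation}
3^{k_0}\big((2\lambda)^Ln\big)^{O(1)}.
\label{equ:size}
\end{equation}
Since $(2\lambda)^L\leq(2L)^{O(L)}N$, taking $\Gamma=\Gamma_\kappa$ proves the first claim.

For the second we write the permanent as a sum over a grid (compare \cite{Brand}). By padding with an identity matrix, assume that $r=t^3$. Split the rows into sets $R_1,\ldots,R_t$ and the columns into sets $Q_1,\ldots,Q_t$, all of size $t^2$. Let $N:=2^{t^2}$. The hypergraph has the following vertices:
\begin{itemize}
\item $\alpha_{i,j}$ for $1\leq i\leq t$ and $0\leq j\leq t$, whose values we read as subsets of $R_i$;
\item $\beta_{i,j}$ for $0\leq i\leq t$ and $1\leq j\leq t$, whose values we read as subsets of $Q_j$.
\end{itemize}
For $i,j\in[t]$ it has the edge $\{\alpha_{i,j-1},\alpha_{i,j},\beta_{i-1,j},\beta_{i,j}\}$.

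Call a choice of values on this edge \emph{admissible} if it meets three conditions. First, $\alpha_{i,j-1}\subseteq\alpha_{i,j}$ and $\beta_{i-1,j}\subseteq\beta_{i,j}$. Second, the two set differences have the same size. Third, those of the equations $\alpha_{i,0}=\emptyset$, $\beta_{0,j}=\emptyset$, $\alpha_{i,t}=R_i$ and $\beta_{t,j}=Q_j$ that concern the edge hold. For an admissible choice, replace the corresponding variable $Y$ by the permanent of the submatrix with rows $\alpha_{i,j}\setminus\alpha_{i,j-1}$ and columns $\beta_{i,j}\setminus\beta_{i-1,j}$. Replace the other variables by zero. By Ryser's formula, all this costs $2^{O(t^2)}$ gates.

A permutation determines values for all the vertices. Namely, $\alpha_{i,j}$ is the set of rows of $R_i$ matched into $Q_1\cup\cdots\cup Q_j$, and $\beta_{i,j}$ is the set of columns of $Q_j$ matched into $R_1\cup\cdots\cup R_i$. These values are admissible on every edge. Conversely, the permutations with given admissible values are obtained by choosing a perfect matching in each of the $t^2$ submatrices independently. So $\Hom_{\Gamma,N}$ becomes the permanent. Here $k_0$, $L$ and $\lambda$ are $O(t^2)$ and $n=2^{O(t^2)}$, which makes (\ref{equ:size}) at most $2^{O(t^2\log t)}$.
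\end{pf}

\subsection{Upper bounds}
\label{sec:3.2}

We identify an assignment with the set $S\subseteq[n]$ of the indices of its true variables, and define
\[
\Sol_{\F,k}:=\sum_{S\text{ satisfies }\F,\ |S|=k}\ \ \prod_{v\in S}x_v .
\]
The next lemma follows the usual pattern for membership in $\W[1]$, in which a computation is guessed in a bounded number of pieces of logarithmic length (see \cite{FlumGrohe}). We need the guess to be unique.

\begin{lem}
\label{lem:sol}
Let $\F$ have at most $k\log n$ long clauses. Then $\Sol_{\F,k}$ is obtained from some $\Clique_{N,\kappa}$, with $\kappa\leq(2k)^{O(1)}$ and $N\leq(2kn)^{O(1)}$, by substituting $0$ or $1$ for each $z_{v,v'}$ and $1$ or a variable for each $z_v$. The substitution can be found in time polynomial in $|\F|$ and $k$.
\end{lem}
\begin{pf}
We build a system of constraints, each on at most five unknowns, whose solutions correspond bijectively to the satisfying assignments of weight $k$. The main unknowns are $v_1,\ldots,v_k\in[n]$, with the constraints $v_i<v_{i+1}$. They represent $S=\{v_1,\ldots,v_k\}$.

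Over the integers, expand the sum of $\overline{C}$ over the short clauses as
\[
\sum_{|T|\leq 3}\gamma_T\prod_{v\in T}x_v .
\]
Here $|\gamma_T|\leq(2n+1)^3$. The number of short clauses that $S$ falsifies is the sum of the $\gamma_T$ with $T\subseteq S$. List the subsets of $[k]$ of size at most three as $J_1,\ldots,J_r$. Introduce integer unknowns $s_0,\ldots,s_r$, of absolute value at most $r(2n+1)^3$, with the constraints
\[
s_0=0,\qquad s_p=s_{p-1}+\gamma_{\{v_i\,:\,i\in J_p\}}\ \ (p\in[r]),\qquad s_r=0.
\]
These have one solution if $S$ satisfies all the short clauses, and none otherwise.

For a long clause $C$, let $w_C(v)$ be $1$ if $\neg x_v\in C$, be $-1$ if $x_v\in C$, and be $0$ otherwise. Let $\nu_C$ be the number of negative literals in $C$. Then $S$ falsifies $C$ exactly when $\sum_iw_C(v_i)=\nu_C$. Divide the long clauses into at most $\lceil k\log(2k+1)\rceil$ groups, each of size at most $\lceil\log n/\log(2k+1)\rceil$. For each group $G$ introduce unknowns $t_{G,0},\ldots,t_{G,k}$ ranging over $\{-k,\ldots,k\}^G$. This set has at most $(2k+1)n$ elements. Impose the constraints
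\[
t_{G,0}=0,\qquad t_{G,i}=t_{G,i-1}+(w_C(v_i))_{C\in G}\ \ (i\in[k]),
\]
and the single constraint that $t_{G,k}(C)\neq\nu_C$ for all $C\in G$. These have one solution if $S$ satisfies $G$, and none otherwise.

Let $\kappa$ be the number of unknowns plus the number of constraints, which is polynomial in $k$. Form a $\kappa$-partite graph. The part of an unknown consists of its possible values, and the part of a constraint consists of its satisfying tuples. Each part has size $(2kn)^{O(1)}$. Join two vertices in different parts unless they give different values to the same unknown. The $\kappa$-cliques then correspond bijectively to the solutions. Substitute the adjacency matrix for the edge variables. In the part of each $v_i$ give the value $v$ the weight $x_v$, and give every other vertex the weight $1$.
\end{pf}

\begin{lem}
\label{lem:ca}
In Theorem~\ref{thm:main}, (c) implies (a). Moreover, the $q_C$ can be taken to be homogeneous of degree $k$.
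\end{lem}
\begin{pf}
As in \cite{GP}, we charge each assignment to the first clause that it falsifies. Let $(\F,k)\in\Lang$ have clauses $C_1,\ldots,C_m$. Put $q_{C_j}:=\Sol_{\{C_1,\ldots,C_{j-1}\},k}$, taken over all $n$ variables. By Lemma~\ref{lem:sol} and (c), each of these has a circuit of size $f(k)n^{O(1)}$, with $f$ computable.

At a point $S$ of weight $k$, the value of $q_{C_j}$ is $1$ if $S$ satisfies $C_1,\ldots,C_{j-1}$, and $0$ otherwise. So $q_{C_j}\overline{C_j}$ is $1$ if $C_j$ is the first clause that $S$ falsifies, and $0$ otherwise. There is exactly one such clause, which gives (\ref{equ:ref}).
\end{pf}

\noindent Lemmas~\ref{lem:bc} and~\ref{lem:ca} prove Theorem~\ref{thm:main}.

\subsection{Embedding into IPS}
\label{sec:3.3}

So far the weight condition has been free. The embedded systems of \cite{DMS,Martin} state it by further axioms and ask for an ordinary refutation. In characteristic zero one linear equation is enough. A refutation of $(\F,k)$ in \emph{embedded $\W[1]$-parameterized multilinear IPS} is an identity of polynomials
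\begin{equation}
\sum_{C\in\F}q_C\,\overline{C}+q_0\Big(\sum_vx_v-k\Big)+\sum_vh_v\,(x_v^2-x_v)=1
\label{equ:embed}
\end{equation}
in which $q_0$ and the $q_C$ are multilinear. Its size counts the circuits for all the coefficients, including the $h_v$.

\begin{thm}
Over a field of characteristic zero, embedded $\W[1]$-parameterized multilinear IPS is fpt-bounded on $\Lang$ if and only if the clique polynomial has fpt-size circuits.
\end{thm}
\begin{pf}
At a Boolean point of weight $k$, (\ref{equ:embed}) reduces to (\ref{equ:ref}). So the forward implication follows from Theorem~\ref{thm:main}.

For the converse, take the refutation of Lemma~\ref{lem:ca}. For each of its coefficients $q=\sum_{|S|=k}c_S\prod_{v\in S}x_v$, put
\[
q^*:=\sum_{|S|=k}c_S\prod_{v\in S}x_v\prod_{v\notin S}(1-x_v)
=q\Big(\frac{x_1}{1-x_1},\ldots,\frac{x_n}{1-x_n}\Big)\prod_v(1-x_v).
\]
We remove the divisions as in \cite{Strassen}. Replace $x_v/(1-x_v)$ by $x_v+\cdots+x_v^n$, and keep the homogeneous components of degree at most $n$. This computes $q^*$ with overhead polynomial in $n$. The polynomial $q^*$ is multilinear. It agrees with $q$ at Boolean points of weight $k$ and vanishes at the other Boolean points.

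Define multilinear polynomials $\delta_w$ by
\[
G(t):=\prod_v(1-x_v+tx_v)=\sum_{w\geq 0}\delta_wt^w .
\]
Then $\delta_w$ is the indicator of weight $w$ on Boolean points, and $\sum_w\delta_w=G(1)=1$. Use the trimmed $q_C^*$ as the coefficients of the clauses. The first sum in (\ref{equ:embed}) is then multilinear and agrees with $\delta_k$ at every Boolean point, so it equals $\delta_k$.

It remains to obtain $1-\delta_k$ from the other axioms. This is a variant of the subset-sum refutation in \cite{FSTW}. Let $G_v$ be $G$ without its factor for $v$. From
\[
x_v(1-x_v+tx_v)=tx_v+(t-1)(x_v^2-x_v)
\]
we get
\[
\Big(\sum_vx_v\Big)G(t)=tG'(t)+\sum_v(x_v^2-x_v)(t-1)G_v(t).
\]
Let $\eta_{v,w}$ be the coefficient of $t^w$ in $(t-1)G_v(t)$. Comparing coefficients gives
\[
\Big(\sum_vx_v-k\Big)\delta_w=(w-k)\delta_w+\sum_v(x_v^2-x_v)\eta_{v,w}.
\]
So (\ref{equ:embed}) holds with
\[
q_0:=\sum_{w\neq k}\frac{\delta_w}{w-k},\qquad h_v:=-\sum_{w\neq k}\frac{\eta_{v,w}}{w-k},
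\]
where $0\leq w\leq n$. These have circuits of size $n^{O(1)}$, obtained by expanding $G$ and the $G_v$ in $t$ one factor at a time.
\end{pf}

\begin{cor}
Over a field of characteristic zero, suppose that unrestricted IPS, with the added axiom $\sum_vx_v=k$, is not fpt-bounded on \textsc{W-PCon-3CNF}. Then the clique polynomial has no fpt-size circuits.
\end{cor}

\noindent We do not know whether fpt-boundedness of multilinear IPS on \textsc{W-PCon-3CNF} alone forces the clique polynomial to have fpt-size circuits.

\end{document}
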